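# Generating and Measuring Every Type of Solvable Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Key words:** Semidefinite programming, strict complementarity, central path, error bounds, codimension.

**Abstract**

On the central path of a linear program, each variable has order 1 or the order of the barrier parameter $\mu$. In semidefinite programming, SDP, fractional powers appear when strict complementarity fails. Wei and Wolkowicz generated such *hard instances* and estimated their complementarity gap $g$ by counting eigenvalues of order $\sqrt\mu$.

We classify the convergence orders of all *solvable* SDPs, those with attained optimal values and zero duality gap. The *type* of an instance records the orders of the eigenvalues of the primal iterate and of the Schur complement matrix. We determine which types occur, generate all instances of each type, and prove a closed formula for its codimension in the data space. The type gives the sharp Hölder error bound exponent on bounded sets. An order in $(0,1)$ occurs with gap $g$ exactly when it is a fraction with denominator at most $2^g$. The $\sqrt\mu$ rule holds generically for prescribed ranks and first fails in codimension four. Under both Slater conditions, the same list of types describes the measured orders, to any fixed tolerance, at all but a data-independent number of halvings of $\mu$.

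**Contents:** 1 Introduction; 2 Generating Instances of Every Type; 3 Measures for Gaps, Types and Accuracy; 4 Codimensions; 5 Conclusion.

## 1 Introduction

A solvable linear program has a strictly complementary optimal pair, and only two convergence orders occur on its central path. Both properties can fail in SDP. Wei and Wolkowicz [23] constructed instances without strict complementarity, proposed measures of the failure, and linked it experimentally to slow convergence and poor accuracy. In what ways can an instance be hard, how common is each way, and what does a solver observe? We answer these questions at the level of convergence orders.

Let $\mathcal S^n$ be the real symmetric matrices with the trace inner product, and let $N=n(n+1)/2$. Consider

$$\text{(PSDP)}\qquad p^*=\min\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\succeq0\},$$

$$\text{(DSDP)}\qquad \max\{b^Ty:\ \mathcal A^*(y)+Z=C,\ Z\succeq0\},$$

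where $\mathcal A(X)=(\langle A_j,X\rangle)_{j=1}^m$ is onto and $m\ge1$. Put $\mathcal L=\ker\mathcal A$ and $\mathcal R=\mathcal L^\perp$. An instance is *solvable* if some feasible pair has $\langle X,Z\rangle=0$. Its *gap* is $g=n-r-s$, where $r$ and $s$ are the largest ranks of optimal $X$ and $Z$.

Fix a starting point $X^\circ,Z^\circ\succ0$. For $0<\mu\le1$, consider

$$\mathcal A(X)=(1-\mu)b+\mu\mathcal A(X^\circ),\qquad Z\in(1-\mu)C+\mu Z^\circ+\mathcal R. \tag{1.1}$$

For a solvable instance these constraints are strictly feasible. They therefore have a unique positive definite solution $X(\mu),Z(\mu)$ with $XZ=\mu I$ [8]. This is the *central path*, and it is the usual one if the starting point is feasible. The *Schur complement matrix* of the Newton system is

$$H_{jk}=\operatorname{trace}(A_jXA_kZ^{-1}).$$

We list eigenvalues in decreasing order.

**Definition 1.1** *Let $\alpha\in\mathbb R^n$ and $\beta\in\mathbb R^m$ be nondecreasing. An instance has* type $\tau=(\alpha,\beta)$ *if, as $\mu\downarrow0$,*

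$$\lambda_i(X(\mu))=\Theta(\mu^{\alpha_i}),\qquad \lambda_j(H(\mu))=\Theta(\mu^{2\beta_j-1}).$$

The entries of $\alpha$ are the *orders*, and those in $(0,1)$ are *inner*. For real $a,w$, set

$$n_a=|\{i:\alpha_i=a\}|,\qquad N_w=|\{(i,j):i\le j,\ \alpha_i+\alpha_j=2w\}|,$$

$$m_w=|\{j:\beta_j=w\}|,\qquad \ell_w=N_w-m_w.$$

### 1.1 Outline of Results and Main Contributions

**Theorem 1.2**

1. *Every solvable instance has a type, independent of the starting point. Its optimal ranks are $r=n_0$ and $s=n_1$.*

2. *A pair $(\alpha,\beta)$ is the type of a solvable instance if and only if:*
   - (T1) *$\alpha\in[0,1]^n$, and each inner order is the average of two unequal orders;*
   - (T2) *$m_w\le N_w$ for every $w$;*
   - (T3) *$0<m_a<N_a$ for every inner order $a$.*

   *The outputs of Algorithm 2.2 are then exactly the solvable instances of this type.*

3. *These instances form a semialgebraic set which is the image of an injective analytic immersion. Its codimension in the space of data $(\mathcal A,b,C)$ is*

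$$c(\tau)=\sum_{0<a<1}\binom{n_a+1}{2}+\ell_0+m_1+\sum_{w<w'}\ell_w\,m_{w'}. \tag{1.2}$$

The theorem needs neither Slater's condition nor nondegeneracy. Parts 1 and 2 are proved in Section 2, and part 3 in Section 4. Section 3 identifies what the measures of [23] count, treats measurement at finite $\mu$, and gives the sharp error bound exponent.

The case $c(\tau)=0$ recovers generic strict complementarity and the generic rank inequalities [1, 16]. Eigenvalue orders under strict complementarity were obtained in [12], and the Schur complement of nondegenerate, strictly complementary problems was studied in [2]. A class with inner order $1/2$ was analyzed in [7]. Other orders were known from examples [8], and general bounds on inner orders appear in [14]. For semialgebraic rate bounds, Puiseux expansions and ramification, see [5, 6, 13].

The closest work on generation is Pataki's normal form [17]. It produces every instance without strict complementarity from facial reduction sequences. Our form also determines the convergence orders. It has a unique underlying flag, which makes the dimension count possible.

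Several ideas come from elsewhere. Sets satisfying (T1) are one-dimensional versions of Reznick's mediated sets [18]. Midpoint inequalities between orders underlie tropical spectrahedra [3]. The comparison of two central points in Lemma 2.5 follows [12, 21]. The proof of part 3 is modeled on the stratifications of geometric invariant theory [11], and (1.2) plays the role of Arnold's codimension formula for Jordan forms [4].

We use two standard facts about semialgebraic functions of one variable. Such a function has a convergent Puiseux expansion at $0^+$; see [6]. In a semialgebraic family of continuous functions, the number of intervals of monotonicity is uniformly bounded [9].

## 2 Generating Instances of Every Type

Fix $\alpha\in[0,1]^n$ and give position $(i,j)$ the *weight* $(\alpha_i+\alpha_j)/2$. Let $\mathcal S_w$ consist of the symmetric matrices supported on positions of weight $w$, so $\dim\mathcal S_w=N_w$. Define $\mathcal S_{\le w}$, $\mathcal S_{\ge w}$ and $\mathcal S_{>w}$ similarly.

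Write $X^{(w)}$ for the component of $X$ in $\mathcal S_w$. Write $X[a]$ for the principal block on $\{i:\alpha_i=a\}$, and $I_a$ for the projector onto these coordinates. Empty blocks count as positive definite. With $D_\mu=\operatorname{Diag}(\mu^{\alpha_i/2})$, we have

$$D_\mu XD_\mu=\sum_w\mu^wX^{(w)}.$$

The notation $U\asymp V$ means $cV\preceq U\preceq c'V$ for positive constants $c,c'$ and all small $\mu$.

Define the *leading spaces*

$$\mathcal L_w=\{Y^{(w)}:Y\in\mathcal L\cap\mathcal S_{\le w}\},\qquad \mathcal R_w=\{B^{(w)}:B\in\mathcal R\cap\mathcal S_{\ge w}\}.$$

For such $Y$ and $B$, we have $0=\langle Y,B\rangle=\langle Y^{(w)},B^{(w)}\rangle$. Also $\sum_w\dim\mathcal L_w=N-m$ and $\sum_w\dim\mathcal R_w=m$. Hence there is an orthogonal decomposition

$$\mathcal S_w=\mathcal L_w\oplus\mathcal R_w. \tag{2.1}$$

**Definition 2.1** *An instance is in* $\alpha$-form *if there exist:*

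- *a feasible pair $\bar X\in\mathcal S_0$, $\bar Z\in\mathcal S_1$ with $\bar X[0]\succ0$ and $\bar Z[1]\succ0$;*
- *for each inner order $a$, matrices $Y_a\in\mathcal L\cap\mathcal S_{\le a}$ and $B_a\in\mathcal R\cap\mathcal S_{\ge a}$ with $Y_a[a]\succ0$ and $B_a[a]\succ0$.*

The special constraint matrix in the generator of [23] is a matrix $B_{1/2}$.

**Algorithm 2.2** *Constructing instances of type $(\alpha,\beta)$, given* (T1)–(T3)

1. Choose $\bar X\in\mathcal S_0$ and $\bar Z\in\mathcal S_1$ with $\bar X[0],\bar Z[1]\succ0$.
2. For each inner order $a$, choose $E_a,F_a\in\mathcal S_a$ with $E_a[a],F_a[a]\succ0$ and $\langle E_a,F_a\rangle=0$.
3. For each $w$, choose $m_w$ independent matrices in $\mathcal S_w$. If $w$ is an inner order, include $E_w$ and take all of them orthogonal to $F_w$.
4. To each matrix chosen at weight $w$, add any element of $\mathcal S_{>w}$. Let $A_1,\dots,A_m$ be any basis of the span of the results.
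5. Set $b=\mathcal A(\bar X)$ and choose $C\in\bar Z+\mathcal R$. Conjugate $C$ and all $A_j$ by any one orthogonal matrix.

Step 2 is possible by (T1). Take $\alpha_i\ne\alpha_j$ with average $a$, put $T=e_ie_j^T+e_je_i^T$, and use $E_a=I_a+T$ and $F_a=I_a-(n_a/2)T$. Step 3 is possible by (T2) and (T3).

Three lemmas establish correctness and completeness. The first builds an approximate central path.

**Lemma 2.3** *Let an instance be in $\alpha$-form, and let $P,P'\in\mathcal S^n$ satisfy $P[1],P'[0]\succ0$. There are constants $\kappa_a>0$ such that, summing over the distinct inner orders,*

$$\tilde X(\mu):=\bar X+\sum_a\kappa_a\mu^aY_a+\mu P\ \asymp\ D_\mu^2,$$

$$\tilde Z(\mu):=\bar Z+\sum_a\kappa_a\mu^{1-a}B_a+\mu P'\ \asymp\ \mu D_\mu^{-2}.$$

**Proof.** As $\mu\downarrow0$,

$$D_\mu^{-1}\tilde XD_\mu^{-1}\to \bar X+\sum_a\kappa_aY_a^{(a)}+P^{(1)}.$$

Take $\kappa_a=\theta^{a(1-a)}$ with $\theta>0$. Each entry of weight $w$ in this limit is a constant times $\theta^{w(1-w)}$. Divide row and column $i$ by $\theta^{\alpha_i(1-\alpha_i)/2}$. The exponent of $\theta$ in position $(i,j)$ becomes $(\alpha_i-\alpha_j)^2/4$.

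As $\theta\downarrow0$, the scaled matrix tends to the block diagonal matrix with blocks $\bar X[0]$, $Y_a[a]$ and $P[1]$. It is therefore positive definite for small $\theta$. The same argument applies to

$$\mu^{-1}D_\mu\tilde ZD_\mu\to\bar Z+\sum_a\kappa_aB_a^{(a)}+(P')^{(0)}.\qquad∎$$

**Lemma 2.4** *Let an instance be in $\alpha$-form. For every starting point,*

$$X(\mu)\asymp D_\mu^2,\qquad Z(\mu)\asymp\mu D_\mu^{-2}. \tag{2.2}$$

*The instance has type $(\alpha,\beta)$, where $m_w=\dim\mathcal R_w$. Every optimal $X$ lies in $\mathcal S_0$, and every optimal $Z$ lies in $\mathcal S_1$.*

**Proof.** Two pairs that satisfy (1.1) with the same $\mu$ have orthogonal differences, so

$$\langle X,Z'\rangle+\langle X',Z\rangle=\langle X,Z\rangle+\langle X',Z'\rangle. \tag{2.3}$$

Apply Lemma 2.3 with $P=X^\circ-\bar X$ and $P'=Z^\circ-\bar Z$. The resulting pair satisfies (1.1). Thus

$$\langle X(\mu),\tilde Z\rangle+\langle\tilde X,Z(\mu)\rangle=O(\mu).$$

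Both terms are nonnegative, which gives the upper bounds in (2.2). The lower bounds follow by inversion, since $X(\mu)Z(\mu)=\mu I$.

Define $\beta$ by $m_w=\dim\mathcal R_w$. Choose a basis $A'_j\in\mathcal S_{\ge\beta_j}$ of $\mathcal R$ whose leading components form bases of the $\mathcal R_w$. The matrices $\mu^{-\beta_j}D_\mu A'_jD_\mu$ have independent limits. Hence, uniformly in $A=\sum_jy_jA_j'$,

$$\operatorname{trace}(AXAZ^{-1})\asymp\mu^{-1}\|D_\mu AD_\mu\|_F^2\asymp\sum_j\mu^{2\beta_j-1}y_j^2. \tag{2.4}$$

A fixed change of basis does not affect eigenvalue orders, so the type is $(\alpha,\beta)$.

If $X$ is optimal, then $\langle X,\bar Z\rangle=0$ and $\langle X,B_a\rangle=\langle\bar X,B_a\rangle=0$. Therefore $\langle X,\tilde Z\rangle=O(\mu)$, and $X_{ii}=O(\mu^{\alpha_i})$. This forces $X\in\mathcal S_0$. The dual argument uses $\tilde X$. ∎

**Lemma 2.5** *An orthogonal change of basis puts every solvable instance in $\alpha$-form for some nondecreasing $\alpha$. The vector $\alpha$ is unique, and the basis is unique up to orthogonal changes within its blocks.*

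**Proof.** *Step 1: the path is bounded and almost monotone.* Fix an optimal pair $X^*,Z^*$ and put

$$h(\mu)=\langle X(\mu),Z^*\rangle+\langle X^*,Z(\mu)\rangle\ge0.$$

Apply (2.3) to the central point and $(1-\mu)(X^*,Z^*)+\mu(X^\circ,Z^\circ)$. This gives

$$(1-\mu)h(\mu)+\mu\langle X(\mu),Z^\circ\rangle+\mu\langle X^\circ,Z(\mu)\rangle=O(\mu).$$

So the path is bounded and $h(\mu)=O(\mu)$.

For $0<t\le1$, compare the central point at $t\mu$ with $(1-t)(X^*,Z^*)+t(X(\mu),Z(\mu))$. Dropping nonnegative terms from (2.3) gives

$$t\langle X(t\mu),Z(\mu)\rangle\le nt\mu+t(1-t)h(\mu)+nt^2\mu\le Kt\mu,$$

where $K$ is independent of $t$ and of small $\mu$. Since $Z(\mu)=\mu X(\mu)^{-1}$,

$$X(t\mu)\preceq KX(\mu). \tag{2.5}$$

*Step 2: a constant basis separates the orders.* The path is semialgebraic. Thus, for each $v\neq0$, the function $v^TX(\mu)v$ is asymptotic to a positive multiple of a power of $\mu$. The sets

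$$U_a=\{v:v^TX(\mu)v=O(\mu^a)\}$$

are nested subspaces. Choose an orthonormal basis and a nondecreasing $\alpha$ such that $U_a=\operatorname{span}\{e_i:\alpha_i\ge a\}$ for every $a$.

The positive definite matrix $D_\mu^{-1}X(\mu)D_\mu^{-1}$ has bounded diagonal and Puiseux entries. It therefore has a limit $M\succeq0$. By the choice of basis, each block $M[a]$ is positive definite.

We claim that $M\succ0$. Scaling (2.5) and taking the limit gives $D_tMD_t\preceq KM$. If $Mv=0$, it follows that $MD_tv=0$ for all $t\in(0,1]$. Splitting $v$ into its blocks $v_a$ gives $\sum_at^{a/2}Mv_a=0$. Distinct powers of $t$ are independent, so $Mv_a=0$ for each $a$. Since $M[a]\succ0$, we get $v=0$.

Consequently $\mu^{-1}D_\mu Z(\mu)D_\mu\to M^{-1}$. Boundedness of the path now gives $\alpha\in[0,1]^n$.

*Step 3: Puiseux coefficients supply the form.* Let $X_w$ be the coefficient of $\mu^w$ in $X(\mu)$, and $Z_w$ the coefficient of $\mu^{1-w}$ in $Z(\mu)$. The two limits imply

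$$X_w\in\mathcal S_{\le w},\quad X_w^{(w)}=M^{(w)},\qquad Z_w\in\mathcal S_{\ge w},\quad Z_w^{(w)}=(M^{-1})^{(w)}. \tag{2.6}$$

Comparing coefficients in (1.1) gives

$$\mathcal A(X_0)=b,\quad Z_1\in C+\mathcal R,\qquad X_w\in\mathcal L,\quad Z_w\in\mathcal R\quad(0<w<1). \tag{2.7}$$

Take $\bar X=X_0$, $\bar Z=Z_1$, $Y_a=X_a$ and $B_a=Z_a$.

Finally, (2.2) shows that in any $\alpha$-form, $U_a$ is spanned by the basis vectors with $\alpha_i\ge a$. This proves uniqueness. ∎

**Proof of Theorem 1.2, parts 1 and 2.** Part 1 follows from Lemmas 2.4 and 2.5.

Put a solvable instance in $\alpha$-form. Condition (T2) follows from (2.1). For an inner order $a$, both $Y_a^{(a)}\in\mathcal L_a$ and $B_a^{(a)}\in\mathcal R_a$ are nonzero, which gives (T3). If $a$ were not the average of two unequal orders, only its diagonal block would have weight $a$. Then

$$0=\langle Y_a,B_a\rangle=\langle Y_a[a],B_a[a]\rangle>0.$$

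This contradiction proves (T1). The algorithm produces the instance if we take $E_a=B_a^{(a)}$, $F_a=Y_a^{(a)}$, and bases of the $\mathcal R_w$ together with their lifts to $\mathcal R$.

Conversely, consider an output before the final conjugation. The matrices chosen at weight $w$ form a basis of $\mathcal R_w$. By (2.1), $F_a\in\mathcal L_a$. Lifts of $E_a$ and $F_a$ therefore put the instance in $\alpha$-form. It is solvable because $\langle\bar X,\bar Z\rangle=0$, and Lemma 2.4 gives its type. ∎

**Corollary 2.6** *A type contains an instance satisfying both Slater conditions if and only if $m_0\ge1$ whenever $n_0>0$, and $\ell_1\ge1$ whenever $n_1>0$.*

**Proof.** If $X,Z\succ0$ are feasible, then $X-\bar X\in\mathcal L$ and $Z-\bar Z\in\mathcal R$ have positive definite blocks $[1]$ and $[0]$, respectively. This gives necessity.

For sufficiency, include $I_0$ in Step 3 if $n_0>0$, and take the matrices of weight 1 orthogonal to $I_1$. Lemma 2.3 then applies with $P\in\mathcal L$ and $P'\in\mathcal R$, and gives a strictly feasible pair. ∎

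The arithmetic in the next corollary is known from conic representations of geometric means [15, 22]. We include the argument.

**Corollary 2.7** *If a type has $k$ distinct inner orders, they have a common denominator at most $2^k$. In particular, there are finitely many types for each $n$. A number $a\in(0,1)$ is an order of some solvable instance with gap $g$ if and only if $a=p/q$ for integers $0<p<q\le2^g$.*

**Proof.** Choose one relation from (T1) for each distinct inner order. This gives an integer linear system with matrix $2(I-P)$. Here $P$ is the substochastic matrix of the walk that moves to either averaged point and stops at 0 or 1. The walk can always move down, so $P$ has spectral radius below 1. Hence

$$0<\det(I-P)=\exp\Big(-\sum_{j\ge1}\operatorname{trace}(P^j)/j\Big)\le1.$$

Cramer's rule gives the denominator bound, and $k\le g$.

Conversely, place $q-p$ tokens at 0, $p$ tokens at 1, and $2^g-q$ tokens at $a$. Their mean is $a$. Repeat the following step $g$ times. If two occupied points have odd counts $u\le v$, move $u$ tokens from each to their midpoint. Then halve all counts.

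At most three points are ever occupied, so the counts are even before each halving. The mean is preserved, and the last token is at $a$. Thus $a$ is among the at most $g$ midpoints created. These midpoints, with 0 and 1, satisfy (T1). Repeat inner entries to reach gap $g$, and take $m_w=1$ at inner orders and $m_w=0$ elsewhere. ∎

For $g=2$, the possible sets of inner orders are $\{\frac12\}$, $\{\frac14,\frac12\}$, $\{\frac12,\frac34\}$ and $\{\frac13,\frac23\}$.

## 3 Measures for Gaps, Types and Accuracy

### 3.1 The Measures $g_t$ and $g_s$

On the central path, put $\lambda_i=\lambda_i(X(\mu))$. The measure $g_t$ of [23] counts the ratios $\mu/\lambda_i^2$ in an interval $(T_l,T_u)$. The measure $g_s$ counts the numbers $(\lambda_i+\mu/\lambda_i)/(2\sqrt\mu)$ that are at most $T$.

**Proposition 3.1** *For a solvable instance and fixed finite positive tolerances, $g_t,g_s\le n_{1/2}$ for small $\mu$. Equality holds if the tolerances are wide enough. Every output of [23, Algorithm 2.3] has $n_{1/2}=g$. In general, for $g\ge2$, every value $0\le n_{1/2}\le g$ occurs.*

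**Proof.** By semialgebraicity, $\lambda_i\sim c_i\mu^{\alpha_i}$. So $\mu/\lambda_i^2$ has a finite positive limit if $\alpha_i=1/2$, and tends to 0 or $\infty$ otherwise. This proves the first two claims.

The generator of [23] supplies $\bar X$, $\bar Z$ and $B_{1/2}$. Its independence condition says that no nonzero element of $\mathcal R$ vanishes on the rows of block 0. Hence $\mathcal A$ maps the matrices supported on those rows and columns onto $\mathbb R^m$. Adding a suitable such matrix to $I_{1/2}$ gives $Y_{1/2}$, and Lemma 2.4 applies.

For the last claim, use the inner order sets $\{\frac12\}$, $\{\frac14,\frac12\}$ and $\{\frac13,\frac23\}$ with suitable multiplicities. ∎

For example, the problem

$$\min\{X_{44}:X_{11}=1,\ X_{22}=X_{13},\ X_{33}=X_{24},\ X\succeq0\}$$

is in $\alpha$-form with $\alpha=(0,\frac13,\frac23,1)$. Its gap is 2, but with fixed tolerances both measures eventually report 0.

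### 3.2 Measuring the Type at Finite $\mu$

Following the use of successive eigenvalue ratios in [19], define $\hat\tau(\mu)=(\hat\alpha,\hat\beta)$ by

$$\hat\alpha_i=\log_2\frac{\lambda_i(X(\mu))}{\lambda_i(X(\mu/2))},\qquad 2\hat\beta_j-1=\log_2\frac{\lambda_j(H(\mu))}{\lambda_j(H(\mu/2))}.$$

For a solvable instance, $\hat\tau(\mu)\to\tau$. However, a solver stops before the limit, and an instance may be only nearly hard [10]. The classification also governs these intermediate stages.

**Theorem 3.2** *For every $n$ and $\eta>0$ there is a number $K(n,\eta)$ with the following property. Take any instance on $\mathcal S^n$ satisfying both Slater conditions, and use its feasible central path. For all but $K(n,\eta)$ integers $j$, the pair $\hat\tau(2^{-j})$, with each of its two vectors sorted, is within $\eta$ of a type listed in Corollary 2.6.*

**Proof.** It suffices to treat each $m$ separately. Call an instance *normalized* if its $A_j$ are orthonormal, $b=\mathcal A(I)$ and $C=I$. These instances form a compact set on which each central point depends continuously on the data.

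Given an instance and $\mu>0$, put $G=X(\mu)^{1/2}$. Orthonormalizing the matrices $GA_jG$ gives a normalized instance whose path satisfies

$$X(t\mu)=G\hat X(t)G,\qquad Z(t\mu)=\mu G^{-1}\hat Z(t)G^{-1},\qquad H(t\mu)=T\hat H(t)T^T. \tag{3.1}$$

Here $T$ is invertible, $\hat X(1)=I$ and $\hat H(1)=I$.

By compactness, the ratios defining $\hat\tau$ lie in a fixed compact subset of $(0,\infty)$. They are semialgebraic in the data and $\mu$, so their numbers of monotonicity intervals are uniformly bounded. Writing $\tau_j=\hat\tau(2^{-j})$, we obtain

$$\sum_{j\in\mathbb Z}\|\tau_{j+1}-\tau_j\|\le V(n).$$

Call $j$ *$k$-steady* if the $k$ terms of this sum starting at $j$ total at most $1/k$. All but $k^2V(n)$ indices are $k$-steady. It suffices to find $k=k(n,\eta)$ for which every $k$-steady index has the asserted property.

Suppose there is a counterexample for every $k$, with parameter $\mu_k$, path $X_k$ and scaling $G_k$. Pass to a subsequence along which the measured pairs converge to $(\sigma,\sigma')$ and the normalized instances converge. Let $(\alpha,\beta)$ be the type of the limiting instance, which is strictly feasible. For each fixed $t\in\{1,\frac12,\frac14,\dots\}$, steadiness gives

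$$\lambda_i(X_k(t\mu_k))/\lambda_i(X_k(\mu_k))\to t^{\sigma_i}. \tag{3.2}$$

By (2.2), the limiting path is comparable on $(0,1]$ to $UD_t^2U^T$ for a fixed invertible $U$. Set $W_k=U^TG_k^2U$. For each fixed $t$ and all large $k$, (3.1) shows that $X_k(t\mu_k)$ and $D_tW_kD_t$ have comparable eigenvalues. The comparison constants do not depend on $t$ or $k$.

After passing to another subsequence, the limits

$$p_S=\lim_k\frac{\det (W_k)_{SS}}{\lambda_1(W_k)\cdots\lambda_{|S|}(W_k)}\in[0,1]$$

exist for all index sets $S$.

Cholesky factorization with complete pivoting writes a permuted positive definite matrix as $L\Delta L^T$. Here $L$ is unit triangular, $|L_{ij}|\le1$, and $\Delta$ is diagonal and nonincreasing. Thus its leading principal minors are comparable to the products of its largest eigenvalues, with constants depending only on $n$.

Apply this to $D_tW_kD_t$. For each $t$, some pivot order $\pi$ occurs for infinitely many $k$. With $S_i=\{\pi(1),\dots,\pi(i)\}$, taking limits in (3.2) gives

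$$t^{\sigma_1+\dots+\sigma_i}\asymp p_{S_i}\,t^{\alpha_{\pi(1)}+\dots+\alpha_{\pi(i)}},\qquad i=1,\dots,n,$$

with constants independent of $t$. One permutation serves for infinitely many $t$. For this permutation the exponents must agree, so $\sigma_i=\alpha_{\pi(i)}$.

The same argument applied to $H$, using (2.4), shows that $\sigma'$ is a permutation of $\beta$. This contradicts the choice of the counterexamples. ∎

The type observed at an intermediate stage need not be the limiting type of the instance.

### 3.3 Attainable Accuracy

Sturm [20] bounds the error of an approximate solution using the singularity degree. The type gives the exact exponent. Set

$$\gamma=\min\big(\{w>0:\ell_w>0\}\cup\{1\}\big).$$

**Theorem 3.3** *Fix a solvable instance and a sufficiently large $R$. Among all $X$ satisfying*

$$X\succeq0,\qquad \|X\|_F\le R,\qquad \|\mathcal A(X)-b\|\le\epsilon,\qquad \langle C,X\rangle\le p^*+\epsilon, \tag{3.3}$$

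*the largest distance to the primal optimal set is $\Theta(\epsilon^\gamma)$ as $\epsilon\downarrow0$. The values of $\gamma$ that occur are exactly 1 and the rationals in $(0,\frac12]$.*

**Proof.** Work in $\alpha$-form, with $P=P'=I$ in Lemma 2.3. Writing $C=\mathcal A^*(\bar y)+\bar Z$, we have

$$\langle C,X\rangle-p^*=\langle\bar Z,X\rangle+\bar y^T(\mathcal A(X)-b). \tag{3.4}$$

Let $X$ satisfy (3.3). Then $\langle\bar Z,X\rangle=O(\epsilon)$. For each fixed $B\in\mathcal R\cap\mathcal S_{>0}$, also $\langle B,X\rangle=\langle B,X-\bar X\rangle=O(\epsilon)$. Hence $\langle X,\tilde Z(\epsilon)\rangle=O(\epsilon)$. Since $X\succeq0$, this gives $X^{(w)}=O(\epsilon^w)$.

For $0<w<\gamma$ we have $\mathcal R_w=\mathcal S_w$. The estimates for $\langle B,X\rangle$ therefore bound $X^{(w)}$ by a constant times the components of higher weight, plus $O(\epsilon)$. Downward induction gives $X-X^{(0)}=O(\epsilon^\gamma)$.

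A correction of size $O(\epsilon^\gamma)$ within $\mathcal S_0$ now makes $X^{(0)}$ satisfy the equations. Since $\bar X[0]\succ0$, a convex combination with weight $O(\epsilon^\gamma)$ on $\bar X$ restores semidefiniteness. The result is optimal, which proves the upper bound.

For the lower bound, first suppose $\ell_\gamma>0$. Choose $Y\in\mathcal L\cap\mathcal S_{\le\gamma}$ with $Y^{(\gamma)}\ne0$. For a small constant $c>0$,

$$\tilde X(\mu)\pm c\mu^\gamma Y\asymp D_\mu^2.$$

By (3.4), both matrices satisfy (3.3) when $\mu$ is a small multiple of $\epsilon$. At least one has distance $\Omega(\mu^\gamma)$ from $\mathcal S_0$, which contains the optimal set. If $\ell_\gamma=0$, then $\gamma=1$. In that case use $\bar X+\mu P$, where $P\succeq0$ and $\mathcal A(P)\ne0$.

By (T1) and (T3), a least inner order $a_1$ satisfies $\gamma\le a_1\le\frac12$. Without inner orders, $\gamma$ is $\frac12$ or 1, and both occur for $\alpha=(0,1)$. To obtain $\gamma=p/q\le\frac12$, use the orders $0,\frac pq,\frac{p+1}q,\dots,1$ and take $m_w=N_w$ for $w<p/q$. ∎

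**Remark 3.4** The singularity degree can give an exponentially weaker exponent. Index $X$ by $0,d,d+1,\dots,3d$, take $C=0$, and impose

$$X_{00}=1,\quad X_{dd}=X_{0,2d},\quad X_{jj}=X_{j-1,j+1}\ \ (d<j<3d),\quad X_{3d,3d}=0.$$

This is in $\alpha$-form with $\alpha_j=j/(3d)$, and $\gamma=1/6$.

Consider a facial reduction step with largest remaining index $J\ge2d$. An exposing matrix has zero diagonal entry at 0. Semidefiniteness then forces its multipliers at $d,d+1,\dots,J-1$ to vanish in turn, so only index $J$ is removed. The singularity degree is thus at least $d+1=n/2$, and the exponent supplied by [20] is at most $2^{-n/2}$.

## 4 Codimensions

### 4.1 The Instances of One Type

**Proof of Theorem 1.2, part 3.** *Step 1: a fixed basis.* Let $\mathcal C$ be the set of data satisfying

$$\operatorname{rank}(\mathcal A|_{\mathcal S_{\le w}})=\sum_{v\le w}m_v\ \text{ for all }w,\qquad b\in\mathcal A(\mathcal S_0),\qquad C\in\mathcal R+\mathcal S_1.$$

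By (2.1), the rank conditions say that $\dim\mathcal R_w=m_w$.

Impose them in increasing order of $w$. Modulo the preceding columns of $\mathcal A$, the $N_w$ new columns lie in a space of dimension $\sum_{v\ge w}m_v$ and must have rank $m_w$. This is a smooth condition of codimension $\ell_w\sum_{v>w}m_v$. The linear conditions on $b$ and $C$ have codimensions $m-m_0$ and $N-m-\ell_1$. Thus $\mathcal C$ is an analytic submanifold of codimension

$$\sum_{w<w'}\ell_wm_{w'}+N-m_0-\ell_1. \tag{4.1}$$

On $\mathcal C$, each of the spaces

$$\mathcal L\cap\mathcal S_{\le w},\quad \mathcal R\cap\mathcal S_{\ge w},\quad \{X\in\mathcal S_0:\mathcal A(X)=b\},\quad (C+\mathcal R)\cap\mathcal S_1 \tag{4.2}$$

is described by a consistent linear system of constant rank. Every element therefore extends locally as an analytic function of the data. Positive definiteness is open, so the instances in $\alpha$-form make up an open subset $\mathcal C^+$ of $\mathcal C$. It is nonempty by part 2.

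*Step 2: a moving basis.* The group $\Gamma=\prod_aO(n_a)$ preserves $\mathcal C^+$. Let $\mathcal M$ be the analytic manifold obtained from $O(n)\times\mathcal C^+$ by identifying $(QK,p)$ with $(Q,K\cdot p)$ for $K\in\Gamma$. The dot denotes conjugation of the data.

By Lemma 2.5, the map $(Q,p)\mapsto Q\cdot p$ is a bijection from $\mathcal M$ onto the instances of type $\tau$. This image is semialgebraic. Moreover,

$$\dim\mathcal M=\dim\mathcal C+N-\sum_a\binom{n_a+1}2.$$

Subtract these added dimensions from (4.1), and use $N_0=\binom{n_0+1}2$ and $N_1=\binom{n_1+1}2$. The result is (1.2).

*Step 3: the differential is injective.* By symmetry, work at $Q=I$. Represent a kernel vector by a curve $(e^{t\Omega},p(t))$, where $\Omega$ is skew-symmetric with zero diagonal blocks. The data $e^{t\Omega}\cdot p(t)$ have zero derivative at $t=0$. It suffices to show that $\Omega=0$.

Suppose otherwise. Let $\delta>0$ be the largest value of $(\alpha_i-\alpha_j)/2$ with $\Omega_{ij}\ne0$. Let $J$ retain exactly the entries of $\Omega$ attaining this value. Then $J$ is nonzero and nilpotent.

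Take $M$, $X_w$ and $Z_w$ from (2.6)–(2.7). For $0\le w<1$, extend $X_w$ along $p(t)$ within its space in (4.2). Conjugating and differentiating its linear equation gives

$$\Omega X_w+X_w\Omega^T+\dot X_w\in\mathcal L,\qquad \dot X_w\in\mathcal S_{\le w}.$$

This matrix lies in $\mathcal S_{\le w+\delta}$. Its component of weight $w+\delta$ shows that

$$JM^{(w)}+M^{(w)}J^T\in\mathcal L_{w+\delta}.$$

For $w=1$ the left side is zero. Summing gives $JM+MJ^T\in\bigoplus_w\mathcal L_w$.

Apply the same argument to $Z_w$ for $0<w\le1$, taking the component of weight $w-\delta$. The relevant part of $\Omega$ is $-J^T$, so $J^TM^{-1}+M^{-1}J\in\bigoplus_w\mathcal R_w$. By (2.1),

$$0=\langle JM+MJ^T,\ J^TM^{-1}+M^{-1}J\rangle=2\|M^{-1/2}JM^{1/2}\|_F^2+2\operatorname{trace}J^2.$$

Since $J$ is nilpotent, the last term vanishes. Hence $J=0$, a contradiction. ∎

In particular, every solvable instance lies on an analytic submanifold of codimension $c(\tau)$ on which the type is constant. By (4.2), an optimal pair of maximal ranks can be chosen analytically along it.

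### 4.2 Typical Hard Instances

Say that the *$\sqrt\mu$ rule* holds if all inner orders equal $1/2$.

**Theorem 4.1** *Fix $n$, $m$ and attainable ranks $r,s$ with $g\ge1$. Among the solvable instances with these ranks, those violating the $\sqrt\mu$ rule form a set of strictly smaller dimension. Their codimension in the data space is at least $\binom{g+1}2+1$. Over all sizes, the least codimension of a violating type is 4.*

**Proof.** By (T1), a violating type $\tau$ has $r,s\ge1$ and distinct inner orders $a_1<\dots<a_k$ with $k\ge2$. Put

$$x=\sum_{i<j}n_{a_i}n_{a_j},\quad m'=\sum_{0<w<1}m_w,\quad \ell'=\sum_{0<w<1}\ell_w,\quad \iota=\sum_{0<w<w'<1}\ell_wm_{w'}.$$

Then $c(\tau)=c_0+\binom{g+1}2-x+\iota$. Here $c_0\ge0$ depends only on $n,m,r,s,m_0,m_1$.

At least $x$ positions $i\le j$ have weight strictly between $a_1$ and $a_k$. Since $\ell_{a_1},m_{a_k}\ge1$,

$$\iota\ge\ell_{a_1}m_{a_k}+\sum_{a_1<w<a_k}(\ell_{a_1}m_w+\ell_wm_{a_k})\ge x+1. \tag{4.3}$$

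This proves the codimension bound, which is at least 4 because $g\ge2$.

We now construct a type of smaller codimension with the same $n,m,r,s,m_0,m_1$ and all inner orders $\frac12$. Its weights $\frac14,\frac12,\frac34$ have multiplicities $rg$, $rs+\binom{g+1}2$ and $sg$. Write $\iota^*$ for its value of $\iota$. We need $\iota^*<\iota-x$.

- If $m'>rg$ and $\ell'>sg$, choose $(m_{1/4},m_{1/2},m_{3/4})=(rg,m'-rg,0)$. Then $\iota^*=0$, and (4.3) applies.
- If $m'\le rg$, choose $(m'-1,1,0)$, so that $\iota^*=rg-m'+1$. In $\tau$, at least $rg+x+1$ positions have weight in $(0,a_k)$. The corresponding $m_w$ total at most $m'-1$. Hence $\iota\ge rg+x-m'+2$.
- If $\ell'\le sg$, use the preceding case with $w$ replaced by $1-w$ and the roles of $m_w,\ell_w$ exchanged.

Each choice satisfies (T1)–(T3). There are finitely many types, so the dimension claim follows.

Finally, $\alpha=(0,\frac14,\frac12,1)$ and $\beta=(0,\frac18,\frac14,\frac12)$ give a violating type of codimension 4. ∎

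Formula (1.2) also shows how rare very poor accuracy is.

**Corollary 4.2** *Over all sizes and all types of codimension at most $p$, the least error bound exponent $\gamma$ is $2^{-\Theta(p^{1/3})}$ as $p\to\infty$.*

**Proof.** Suppose there are $k$ distinct inner orders, and put $h=\lfloor k/3\rfloor$. Discard the $h$ smallest and the $h$ largest. At least $h^2/2$ positions have weight within the range of the remaining ones.

At each such weight, $\ell_w$ is multiplied in (1.2) by $m_a\ge1$ for each of the $h$ largest inner orders. Likewise, $m_w$ is multiplied by $\ell_a\ge1$ for each of the $h$ smallest. Thus $c(\tau)\ge h^3/2$, and $k=O(p^{1/3})$. Corollary 2.7 gives $\gamma\ge2^{-k-1}$.

Conversely, take $\alpha=(0,2^{-k},\dots,\frac14,\frac12,1)$. Let $m_w=1$ at 0 and at each inner order, and $m_w=0$ elsewhere. Then $\gamma\le2^{-k}$ and $c(\tau)\le k+kN=O(k^3)$. ∎

## 5 Conclusion

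For solvable SDPs, conditions (T1)–(T3) list all joint convergence orders of the central path and its Schur complement. Algorithm 2.2 generates every instance of each type, and (1.2) gives its codimension. The generator and measures of [23] concern the inner order $1/2$, which is the generic case for prescribed ranks. The full type also determines the sharp error bound exponent, which neither the gap nor the singularity degree does.

The results have limits. The constant in Theorem 3.2 is not explicit, and we do not bound how small $\mu$ must be before the limiting type appears. We give no polynomial-time algorithm for computing the type and no iteration bounds. Instances with a positive duality gap or an unattained optimum are not covered.
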